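# When Does the Polyak–Łojasiewicz Inequality Survive a Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent converges linearly on smooth functions that satisfy the Polyak–Łojasiewicz (PŁ) inequality, but projected gradient descent can stall. We ask what the best possible method achieves if it must stay in a convex constraint set, in the favorable case where the unconstrained minimizer is unique and feasible. The answer changes abruptly at a universal condition number $\kappa_\star\in[4.23,5.73]$. Below $\kappa_\star$, projected gradient descent converges linearly on every such set, and projected stochastic gradient descent has a $O(\log(1/\delta)/T)$ high probability rate. Above $\kappa_\star$, every randomized feasible method needs exponentially many queries in the dimension to reach a constant accuracy. Both statements follow from one principle: outside a countable set of condition numbers, the worst-case limiting error of projected gradient descent is exactly the best error attainable with subexponentially many feasible queries. We also determine how large a Euclidean ball must be for the difficulty to disappear. For condition number $\kappa\to\infty$, the critical radius is $(1+o(1))\sqrt{\kappa/8}$ times the distance from the center to the minimizer.

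## 1 Introduction

The PŁ inequality is a standard substitute for strong convexity in the analysis of stochastic gradient descent (SGD). Polyak (1963) proves that, together with smoothness, it gives linear convergence of gradient descent. Yue et al. (2023) prove that the resulting $O(\kappa\log(1/\epsilon))$ complexity is optimal for deterministic methods, where $\kappa$ is the ratio of the smoothness constant to the PŁ constant. Madden et al. (2024) prove a $O(\log(1/\delta)/T)$ high probability rate for SGD with norm sub-Gaussian noise.

These results are unconstrained. Madden et al. (2024) consider projecting the iterates in order to keep gradients bounded, and their Appendix C exhibits an obstacle. For a function with many minimizers, projected gradient flow stalls on a ball that contains one of them. They propose added noise or a Frank–Wolfe construction as possible remedies and leave the matter open.

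Existing positive results avoid the obstacle by assuming more. Karimi et al. (2016) and Richtárik et al. (2026) assume proximal or projected PŁ inequalities, which involve the constraint set. Zhang and Yin (2013), Liu et al. (2023), and Hermant (2026) assume that the negative gradient points toward a minimizer.

Suppose instead that we assume only that the minimizer is unique and feasible. The constraint is then redundant, and a method allowed to ignore it converges linearly. Any remaining difficulty is the cost of staying feasible. So we ask: **Can any feasible method do better than projected gradient descent under the PŁ inequality alone?**

Call a point a *trap* if it is a non-optimal stationary point over some convex set containing the minimizer. Let $E(\kappa)$ be the largest normalized objective gap of a trap. **We prove that projected gradient descent reaches any normalized error above $E(\kappa+)$ in a dimension-free number of steps, while every feasible method needs $e^{\Omega(d)}$ queries in dimension $d$ to reach an error below $E(\kappa-)$.** These are Theorems 4 and 6. Since $E$ is monotone, the two one-sided limits agree for all but countably many $\kappa$. The lower bound covers added noise, Frank–Wolfe steps, restarts, and higher-order derivatives, so neither proposed remedy is efficient in the worst case.

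This leads to a second question: **For which condition numbers does the PŁ inequality survive the constraint?** **We prove that $E$ vanishes below a universal constant $\kappa_\star\in[2+\sqrt5,\,103/18]$ and exceeds $1/8$ above it.** Thus the complexity jumps from logarithmic in the accuracy to exponential in the dimension. Below $\kappa_\star$, the rate of Madden et al. (2024) extends to projected SGD. See Theorem 9 and Corollary 11.

Finally, we return to balls. Bolte et al. (2010), Oymak and Soltanolkotabi (2019), and Gupta et al. (2021) bound the length of gradient trajectories. The best of these bounds show that a ball around the initial point is harmless if its radius is a large enough multiple of $\sqrt\kappa R$, where $R$ is the initial distance to the minimizer. Gupta et al. (2021) also prove a $\widetilde\Omega(\kappa^{1/4})R$ lower bound, which concerns the length of gradient trajectories only. **We prove that the critical radius for all feasible methods is $(1+o(1))\sqrt{\kappa/8}\,R$.** This is Theorem 12. In particular, the problem can be exponentially hard even when the unique minimizer lies very near the center, relative to the radius.

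Our lower bounds hide a random direction, a technique that goes back to Nemirovsky and Yudin (1983). Converting an arbitrary bad configuration into an oracle lower bound is in the spirit of the symmetry gap of Vondrák (2013) for submodular maximization. Here the conversion must preserve the PŁ inequality, the uniqueness of the minimizer, and the condition number up to a factor arbitrarily close to one.

**Applicability of assumptions.** Smoothness and the PŁ inequality are assumed on all of $\mathbb R^d$. This limits the upper bounds but strengthens the lower bounds. Uniqueness is needed for a nontrivial threshold, since without it hardness begins at every $\kappa>1$ (Remark 14). We do not determine the exact value of $\kappa_\star$ or the behavior at $\kappa=\kappa_\star$. Our constants in the exponent $\Omega(d)$ depend on $\kappa$ and on the accuracy.

**Organization.** Section 2 collects definitions and known facts. Sections 3 and 4 contain the matching upper and lower bounds. Section 5 locates the critical condition number, and Section 6 treats balls.

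**Notation.** Norms are Euclidean norms or the induced operator norms. We write $\Pi_{\mathcal X}$ for projection onto $\mathcal X$, $B(x,\rho)$ for a closed ball, and $(a)_+=\max\{a,0\}$.

## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ over a closed convex set $\mathcal X$ that contains the initial point $x_0$ and the global minimizer $x^\star$. Put $f^\star=f(x^\star)$ and $R=\|x_0-x^\star\|$. Projected SGD is the iteration
$$x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta_t(\nabla f(x_t)-e_t)\big),$$
and projected gradient descent is the case $e_t=0$. We write $r_t=\|x_t-x^\star\|$.

A *feasible method* chooses each query, and finally an output $\hat x$, as an $\mathcal X$-valued measurable function of a random seed and the previous answers. The answer to a query is the value of $f$ there and all derivatives that exist. The method knows $\mathcal X$, $x_0$, $R$, and the constants $L,\mu$ below.

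### 2.1 Optimization

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\mu$-PŁ* if $\|\nabla f\|^2\ge2\mu(f-f^\star)$ everywhere. Let $\mathcal P(L,\mu)$ be the class of functions, in any finite dimension, that have both properties and exactly one minimizer. Put $\kappa=L/\mu\ge1$. For $f\in\mathcal P(L,\mu)$,
$$|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\tfrac L2\|z-x\|^2,\tag{1}$$
$$\tfrac\mu2\|x-x^\star\|^2\le f(x)-f^\star\le\tfrac L2\|x-x^\star\|^2.\tag{2}$$
The first inequality in (2) is quadratic growth (Karimi et al., 2016). It implies $\|\nabla f(x)\|\ge\mu\|x-x^\star\|$.

At $z=(x+x^\star+\nabla f(x)/L)/2$, compare the lower bound on $f(z)$ from (1) with the upper bound from (2). The result is
$$f(x)-f^\star\le\tfrac L4\|x-x^\star\|^2+\tfrac12\langle\nabla f(x),x-x^\star\rangle-\tfrac1{4L}\|\nabla f(x)\|^2,\tag{3}$$
a case of the interpolation inequality of Taylor et al. (2017). We also use that a projected gradient step from a feasible point with $\eta\le1/L$ does not increase $f$ (Beck, 2017, Ch. 10).

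### 2.2 Probability

If $v$ is uniform on the unit sphere of $\mathbb R^n$, $\|w\|\le\rho$, and $\tau>0$, then (Ball, 1997, Lemma 2.2)
$$P(|\langle v,w\rangle|\ge\tau)\le2\exp\big(-n\tau^2/(2\rho^2)\big).\tag{4}$$

Let $\mathcal F_t$ be generated by $e_0,\dots,e_t$, with $\mathcal F_{-1}$ trivial. The noise is *norm $\sigma$-sub-Gaussian* if $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\exp(\|e_t\|^2/\sigma^2)\mid\mathcal F_{t-1}]\le2$. Recall that a centered random variable with $\mathbb E\exp(Y^2/s^2)\le2$ satisfies $\mathbb E\exp(\lambda Y)\le\exp(\lambda^2s^2)$ for all real $\lambda$.

**Lemma 1** (Madden et al., 2024, Sec. 3, with constant coefficients). *Let $X_{t+1},Y_t,Z_t$ be $\mathcal F_t$-measurable, with $X_0$ deterministic, $X_t,Z_t\ge0$, and $X_{t+1}\le X_t+Y_t+Z_t$. Let $A,C>0$ and suppose*
$$\mathbb E[e^{\lambda Y_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2AX_t/2}\quad\forall\lambda\in\mathbb R,\qquad\mathbb E[e^{\lambda Z_t}\mid\mathcal F_{t-1}]\le e^{\lambda C}\quad\forall\lambda\in[0,1/C].$$
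*Then, for each $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$X_T\le(X_0+(A+2C)T)\log(e/\delta).$$

### 2.3 Traps

**Definition 2.** A *trap* of $f\in\mathcal P(L,\mu)$ is a point $x\ne x^\star$ with $\langle\nabla f(x),x-x^\star\rangle\le0$. It is *orthogonal* if equality holds. Its *height* is
$$\frac{f(x)-f^\star}{L\|x-x^\star\|^2}.$$
Let $E(\kappa)$ be the supremum of the heights of traps of functions in $\mathcal P(L,L/\kappa)$, with $\sup\emptyset=0$. Let $\kappa_\star=\inf\{\kappa:E(\kappa)>0\}$.

Every non-optimal stationary point over a convex set containing $x^\star$ is a trap. Conversely, a trap $x$ is stationary over the segment $[x,x^\star]$.

Heights and condition numbers are invariant under rigid motions, addition of constants, and rescaling of the argument or the value. Hence $E$ does not depend on $L$. It is non-decreasing because the classes are nested, and $E\le1/4$ by (3).

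**Lemma 3.** *If $f$ has a trap of height $h$, then it has an orthogonal trap of height at least $h$.*

**Proof.** Let $x$ be the trap and let $x'$ maximize $f$ on $[x,x^\star]$, so $x'\neq x^\star$. If $x'\ne x$, the derivative along the segment vanishes at $x'$. If $x'=x$, the derivative toward $x^\star$ is non-positive by maximality and non-negative because $x$ is a trap. In both cases $x'$ is an orthogonal trap with $f(x')\ge f(x)$ and $\|x'-x^\star\|\le\|x-x^\star\|$. ∎

## 3 Projected Gradient Convergence

This section shows that projected gradient descent reaches the trap height at a rate independent of the dimension and of the constraint set.

**Theorem 4.** *Let $f\in\mathcal P(L,\mu)$ and $\gamma\in(0,1]$. Put $\nu=\gamma\mu/40$ and $E_\gamma=(1+\gamma)E((1+\gamma)\kappa)$.*

*(a) Projected gradient descent with $\eta_t=\nu/L^2$ satisfies*
$$f(x_T)-f^\star\le\max\Big\{E_\gamma,\ \tfrac12\big(1-\nu^2/L^2\big)^T\Big\}LR^2.$$

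*(b) Suppose $(1+\gamma)\kappa<\kappa_\star$ and the noise is norm $\sigma$-sub-Gaussian. Let $t_0=2L^2/\nu^2$ and $\eta_t=2/(\nu(t+t_0))$. For each $T\ge1$ and $\delta\in(0,1)$, projected SGD satisfies, with probability at least $1-\delta$,*
$$f(x_T)-f^\star\le\left(\frac{20L\sigma^2}{\nu^2T}+\frac{Lt_0^2R^2}{2T^2}\right)\log(e/\delta).$$

**Proof.** The definition of $E$ gives only the sign of $\langle\nabla f(x),x-x^\star\rangle$. To obtain a margin, we show that an approximate trap is an exact trap of a slightly worse conditioned function.

**Lemma 5.** *For every $x$, at least one of the following holds:*
$$f(x)-f^\star\le E_\gamma L\|x-x^\star\|^2,\qquad\langle\nabla f(x),x-x^\star\rangle\ge\nu\|x-x^\star\|^2.$$

**Proof.** Suppose the second inequality fails. Put $r=\|x-x^\star\|>0$ and $n=(x-x^\star)/r$. Define
$$G(w)=\langle n,w\rangle(1-\|w\|^2)_+^2,\qquad p(z)=-\frac{\nu r^2}2\,G\Big(\frac{2(z-x)}r\Big).$$
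The function $G$ is continuously differentiable, and inside the unit ball
$$\nabla G=(1-\|w\|^2)^2n-4(1-\|w\|^2)\langle n,w\rangle w.$$
There $|G|\le1$, $\|\nabla G\|\le2$, and $\|\nabla^2G\|\le12\|w\|(1-\|w\|^2)+8\|w\|^3\le8$. Hence $p$ is $16\nu$-smooth, $|p|\le\nu r^2/2$, and $\|\nabla p\|\le2\nu r$.

On the support of $p$ we have $\|z-x^\star\|\ge r/2$, so $f-f^\star\ge\mu r^2/8$ and $\|\nabla f\|\ge\mu r/2$. With $a=4\nu/\mu=\gamma/10$, it follows that everywhere
$$|p|\le a(f-f^\star),\qquad\|\nabla p\|\le a\|\nabla f\|.$$
Therefore $f+p$ has the same minimum and the same unique minimizer as $f$, and
$$f+p\in\mathcal P\Big((1+4a)L,\ \frac{(1-a)^2}{1+a}\mu\Big).$$
Its condition number is at most $(1+\gamma)\kappa$, since $(1+4a)(1+a)\le(1+10a)(1-a)^2$ for $a\le1/10$.

Finally, $p(x)=0$ and $\nabla p(x)=-\nu(x-x^\star)$. So $x$ is a trap of $f+p$, and the definition of $E$ gives the first inequality. ∎

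**Exact gradients.** If the second inequality of Lemma 5 holds at $x_t$ and $\eta_t\le\nu/L^2$, then
$$\|x_t-\eta_t\nabla f(x_t)-x^\star\|^2\le(1-2\eta_t\nu+\eta_t^2L^2)r_t^2\le(1-\eta_t\nu)r_t^2.\tag{5}$$
Projection does not increase the distance to $x^\star$. Let $s\le\infty$ be the first index at which the first inequality of Lemma 5 holds. For $T\le s$ we get $r_T^2\le(1-\nu^2/L^2)^TR^2$ and apply (2). For $T>s$, monotonicity gives $f(x_T)\le f(x_s)\le f^\star+E_\gamma LR^2$. This proves (a).

**Stochastic gradients.** Now $E_\gamma=0$, so (5) holds at every iterate. Put $w_t=x_t-\eta_t\nabla f(x_t)-x^\star$ and
$$X_t=(t+t_0-1)^2r_t^2,\qquad Y_t=\frac{4(t+t_0)}\nu\langle w_t,e_t\rangle,\qquad Z_t=\frac4{\nu^2}\|e_t\|^2.$$
By (5), $(t+t_0)^2\|w_t\|^2\le X_t$. Expanding $r_{t+1}^2\le\|w_t+\eta_te_t\|^2$ then gives $X_{t+1}\le X_t+Y_t+Z_t$.

The variable $Y_t$ is conditionally centered and $Y_t^2\le16X_t\|e_t\|^2/\nu^2$, so Lemma 1 applies with $A=32\sigma^2/\nu^2$. By Jensen's inequality we may take $C=4\sigma^2/\nu^2$. Dividing the resulting bound by $(T+t_0-1)^2\ge T^2$ and applying (2) proves (b). ∎

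## 4 Lower Bound for Feasible Methods

A trap stops one method at one point. We now turn any trap into a family of problems that stops every feasible method.

**Theorem 6.** *Let $1\le\kappa_0<\kappa$ and $0<h<E(\kappa_0)$. There is $c>0$ such that the following holds for all large $d$ and all $L,R>0$. There are a compact convex $\mathcal X\subset\mathbb R^d$ and $x_0\in\mathcal X$ such that every feasible method with at most $e^{cd}$ queries satisfies*
$$P\big(f(\hat x)-f^\star\le hLR^2\big)\le e^{-cd}$$
*for some $f\in\mathcal P(L,L/\kappa)$ with $x^\star\in\mathcal X$ and $\|x^\star-x_0\|=R$.*

**Proof.** We state the construction in a form that also applies to balls.

**Lemma 7.** *Let $\varphi(t,y)$ be a $1$-smooth, $\mu_0$-PŁ function on $\mathbb R\times\mathbb R^k$ with minimum $0$, attained at $(R,0)$. Let $J\subset\mathbb R^k$ be nonempty, compact, and convex, with*
$$\partial_t\varphi(0,y)=0\quad\forall y\in J,\qquad\varphi_J:=\min_{y\in J}\varphi(0,y)>0.$$
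*Fix $\epsilon\in(0,1)$ and $\rho>0$. There is $c>0$ such that, for all large $d$, there are functions $f_v$ on $\mathbb R^{d-k}\times\mathbb R^k$, indexed by unit vectors $v\in\mathbb R^{d-k}$, with the following properties.*

1. *Each $f_v$ is $(1+\epsilon)$-smooth and $(1-\epsilon)\mu_0$-PŁ, with minimum $0$ at $(Rv,0)$. This minimizer is unique if that of $\varphi$ is.*
2. *If a method makes at most $e^{cd}$ queries, and its queries and output lie in $B(0,\rho)\times J$, then $P(f_v(\hat x)<\varphi_J)\le e^{-cd}$ for some $v$.*

**Proof.** We first make $\varphi$ exactly quadratic in $t$ near $\{0\}\times J$. We then add variables in which the function is the same quadratic, so that the $t$ direction cannot be recognized.

**Local modification.** Put $Q(t,y)=\varphi(0,y)+t^2/2$ and $\Delta=\varphi-Q$, and let $s$ be the distance to $\{0\}\times J$. Both $\varphi$ and $Q$ are $1$-smooth, and their values and gradients agree on $\{0\}\times J$. Hence
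$$|\Delta|\le s^2,\qquad\|\nabla\Delta\|\le2s.$$
Where $s>0$, the gradient $\nabla s$ is locally Lipschitz with norm one. Moreover $\|\nabla^2s\|\le1/s$ almost everywhere, because $s$ is convex and $s^2/2$ is $1$-smooth.

Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\alpha,\tau\in(0,1)$ define
$$\chi=\zeta\big(\alpha\log(s/\tau)\big),\qquad\tilde\varphi=Q+\chi\Delta,$$
with $\chi=0$ where $s=0$. For a constant $C$ depending only on $\zeta$, we have $\|\nabla\chi\|\le C\alpha/s$ and $\|\nabla^2\chi\|\le C\alpha/s^2$. The gradient of $\tilde\varphi$ is locally Lipschitz, and almost everywhere
$$\nabla^2\tilde\varphi=(1-\chi)\nabla^2Q+\chi\nabla^2\varphi+\nabla\chi\nabla\Delta^\top+\nabla\Delta\nabla\chi^\top+\Delta\nabla^2\chi.$$
The first two terms form a convex combination of matrices of norm at most one. The other three have total norm at most $5C\alpha$. Fix $\alpha$ with $5C\alpha\le\epsilon$. Then $\tilde\varphi$ is $(1+\epsilon)$-smooth for every $\tau$.

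Put $s_1=\tau e^{1/\alpha}$. The difference $\tilde\varphi-\varphi$ is supported in $\{s\le s_1\}$ and satisfies
$$|\tilde\varphi-\varphi|\le s_1^2,\qquad\|\nabla\tilde\varphi-\nabla\varphi\|\le(2+C)s_1.$$
On a fixed neighborhood of $\{0\}\times J$, the function $\varphi$ is bounded away from zero, and so is $\|\nabla\varphi\|$ by the PŁ inequality. Thus, for small enough $\tau$, the function $\tilde\varphi$ is non-negative, has the same zeros as $\varphi$, and is $(1-\epsilon)\mu_0$-PŁ. Fix such a $\tau$. It does not depend on $d$.

**Hidden direction.** Define
$$f_v(w,y)=\tilde\varphi(\langle v,w\rangle,y)+\tfrac12\big(\|w\|^2-\langle v,w\rangle^2\big).$$
The two summands depend on orthogonal variables, and the second is $1$-smooth and $1$-PŁ. Since $\mu_0\le1$, property 1 follows.

We have $\tilde\varphi=Q$ on $\{s<\tau\}$. So, near every point with $y\in J$ and $|\langle v,w\rangle|<\tau$, the function $f_v$ coincides with
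$$f_0(w,y)=\varphi(0,y)+\tfrac12\|w\|^2,$$
which does not depend on $v$.

**Query bound.** Let $v$ be uniform and independent of the seed. Run the method on $f_0$, and let $(w_i,y_i)$, $i\le N+1$, be its $N$ queries followed by its output. These points are independent of $v$.

If $|\langle v,w_i\rangle|<\tau$ for all $i$, then by induction the run on $f_v$ is identical, and $f_v(\hat x)=f_0(\hat x)\ge\varphi_J$. By (4), the complementary event has probability at most
$$2(N+1)\exp\big(-(d-k)\tau^2/(2\rho^2)\big).$$
For $c=\tau^2/(8\rho^2)$, $N\le e^{cd}$, and large $d$, this is at most $e^{-cd}$. Averaging over $v$ proves property 2. ∎

**Final step.** By Lemma 3, some $\varphi\in\mathcal P(1,1/\kappa_0)$ has an orthogonal trap of height $h'>h$. Normalize so that the minimum is $0$, the trap is the origin, and the minimizer is $(1,0)\in\mathbb R\times\mathbb R^k$. Then $\partial_t\varphi(0,0)=0$ and $\varphi(0,0)=h'$.

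Choose $\epsilon$ with $\kappa_0(1+\epsilon)/(1-\epsilon)\le\kappa$ and $h'/(1+\epsilon)>h$. Apply Lemma 7 with $J=\{0\}$ and $\rho=2$. The theorem follows with
$$f(x)=\frac{LR^2}{1+\epsilon}f_v(x/R),\qquad\mathcal X=B(0,2R)\times\{0\},\qquad x_0=0.\qquad∎$$

**Remark 8.** The order $d$ in the exponent is optimal. A maximal $R\sqrt{2h}$-separated subset of $\mathcal X\cap B(x_0,R)$ has at most $(1+\sqrt{2/h})^d$ points. By (2), one of them has error at most $hLR^2$.

## 5 Critical Condition Number

Theorems 4 and 6 reduce the complexity question to the existence and height of traps, which we now estimate.

**Theorem 9.** *We have $2+\sqrt5\le\kappa_\star\le103/18$. Moreover, $E(\kappa)>1/8$ for every $\kappa>\kappa_\star$.*

**Proof.** **Necessary conditions.** Suppose $f\in\mathcal P(1,\mu)$, with $\mu<1$, has a trap. By Lemma 3 and normalization, we may assume $x^\star=0$, $f^\star=0$, and that there is a unit vector $x$ orthogonal to $g=\nabla f(x)$. Its height is $h=f(x)$. By (1) and (2), every $z$ satisfies
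$$\mu\|z\|^2\le2f(z)\le2h-\|g\|^2+\|z-(x-g)\|^2.$$
Taking $z=(x-g)/(1-\mu)$ gives $2h(1-\mu)\ge\|g\|^2+\mu$. Inequality (3) gives $4h\le1-\|g\|^2$. Substituting $\|g\|^2\ge2\mu h$ in both shows that $\kappa>2$ and
$$\frac1{2(\kappa-2)}\le h\le\frac{\kappa}{2(2\kappa+1)}.\tag{6}$$
Hence $\kappa^2-4\kappa-1\ge0$, that is, $\kappa\ge2+\sqrt5$.

**Building PŁ functions.** We obtain examples as Moreau envelopes. Their smoothing effect is classical (Lasry and Lions, 1986), and the transfer of Łojasiewicz inequalities to envelopes is studied by Li and Pong (2018). We need the following version with exact constants.

**Lemma 10.** *Let $K$ be closed and convex, and let $H$ be a quadratic function with $\nabla^2H\succeq-I/2$ and $\min_KH=0$. Let $\beta>0$. Suppose that, at each $z\in K$ with $H(z)>0$, the tangent cone of $K$ contains a unit vector $u$ with*
$$-\langle\nabla H(z),u\rangle\ge\sqrt{2\beta H(z)}.$$
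*Then*
$$\varphi(x)=\min_{z\in K}\Big\{H(z)+\tfrac12\|z-x\|^2\Big\}$$
*is $1$-smooth and $\beta/(1+\beta)$-PŁ. Its minimum is $0$, attained exactly at the zeros of $H$ in $K$. Also $\nabla\varphi(x)=x-p(x)$, where $p(x)$ is the minimizing $z$.*

**Proof.** The inner problem is strongly convex, so $p=p(x)$ is unique. The vector $g=x-p$ equals $\nabla H(p)$ plus an element of the normal cone of $K$ at $p$. For two points $x,x'$, monotonicity of the normal cone gives $\langle g-g',p-p'\rangle\ge-\frac12\|p-p'\|^2$. Therefore
$$\|x-x'\|^2=\|(g-g')+(p-p')\|^2\ge\|g-g'\|^2.$$
Using $p$ as a competitor at $x'$ gives $\varphi(x')\le\varphi(x)+\langle g,x'-x\rangle+\frac12\|x'-x\|^2$. Together with the same inequality with $x,x'$ exchanged, this shows $\nabla\varphi=g$.

Normal vectors have non-positive inner product with $u$, so $\|g\|\ge-\langle g,u\rangle\ge\sqrt{2\beta H(p)}$ whenever $H(p)>0$. In all cases,
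$$2\varphi(x)=2H(p)+\|g\|^2\le(1+1/\beta)\|g\|^2.$$
The description of the minimizers follows from the definition of $\varphi$. ∎

**An example with a trap.** Let $\omega=6/11$ and $\psi_0=143\pi/180$. Put $n(\psi)=(\cos\psi,\sin\psi)$ and consider the epicycloid arc
$$z(\psi)=\cos(\omega\psi)\,n(\psi)-\omega\sin(\omega\psi)\,n'(\psi),\qquad0\le\psi\le\psi_0.$$
Its derivative is $(1-\omega^2)\cos(\omega\psi)\,n'(\psi)$, with a positive coefficient. The tangent thus turns monotonically through an angle less than $\pi$. So the convex hull $K$ of the arc is bounded by the arc and its chord.

The endpoints are $z(0)=(1,0)$ and $z(\psi_0)=(0.15504\ldots,\,0.55122\ldots)$. The chord has length $1.0088\ldots>1$. Its line separates $K$ from the origin and lies at distance $0.5463\ldots>\omega$ from the origin.

Let $H(z)=(1-\|z\|^2)/4$ and $\beta=\omega^2/(2(1-\omega^2))$. On the arc, $H=(1-\omega^2)\sin^2(\omega\psi)/4$. So $K$ lies in the unit disk, and $z(0)$ is the only zero of $H$ in $K$. We check the hypothesis of Lemma 10 in two cases.

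- At $z(\psi)$ with $\psi>0$, take $u=-n'(\psi)$. Then $-\langle\nabla H,u\rangle=\omega\sin(\omega\psi)/2=\sqrt{2\beta H}$.
- At an interior point of $K$ or of the chord, take $u=z/\|z\|$. Then $-\langle\nabla H,u\rangle=\|z\|/2\ge\sqrt{2\beta H}$, because $\|z\|\ge\omega$.

The envelope $\varphi$ therefore has unique minimizer $z(0)$ and condition number at most $1+1/\beta=103/18$.

Let $x=z(\psi_0)/2$. The unconstrained minimizer of $H(z)+\frac12\|z-x\|^2$ is $2x\in K$, so $\nabla\varphi(x)=-x$. Hence
$$\langle\nabla\varphi(x),x-z(0)\rangle=\tfrac14\big(1-\|z(\psi_0)-z(0)\|^2\big)<0.$$
Thus $x$ is a trap and $\kappa_\star\le103/18$.

**The jump.** Given $\kappa>\kappa_\star$, choose $\kappa_1$ with $\kappa_\star<\kappa_1<\min\{\kappa,6\}$. A trap exists at condition number $\kappa_1$, so (6) gives $E(\kappa)\ge E(\kappa_1)\ge1/(2(\kappa_1-2))>1/8$. ∎

Combining Theorems 4, 6, and 9 gives the transition.

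**Corollary 11.** *If $\kappa<\kappa_\star$, projected gradient descent reaches error $\epsilon LR^2$ in $O(\log(1/\epsilon))$ steps, with a constant depending only on $\kappa$. This holds for every $f\in\mathcal P(L,L/\kappa)$ and every closed convex set containing $x_0$ and $x^\star$. If $\kappa>\kappa_\star$, every feasible method needs $e^{\Omega(d)}$ queries in the worst case to reach error $LR^2/8$ with probability $1/2$.*

## 6 Ball Constraints

The constraint set in Theorem 6 is flat. We now show that hardness persists on Euclidean balls, and we find the radius at which it ends.

**Theorem 12.** *Let $\mathcal X=B(x_0,\rho)$.*

*(a) Let $f\in\mathcal P(L,\mu)$ and $0<\eta\le1/L$. If*
$$\frac\rho R\ge\frac{\sqrt{\kappa/8}}{1-L\eta/4}+2,$$
*then projected gradient descent with step-size $\eta$ satisfies $f(x_T)-f^\star\le(1-\mu\eta)^T(f(x_0)-f^\star)$.*

*(b) There is an absolute constant $C$ with the following property. If $\kappa$ is large enough and*
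$$1\le\frac\rho R\le\sqrt{\kappa/8}-C\kappa^{1/6},$$
*then there is $c>0$ such that, for all large $d$, every feasible method with at most $e^{cd}$ queries satisfies*
$$P\big(f(\hat x)-f^\star\le LR^2/17\big)\le e^{-cd}$$
*for some $f\in\mathcal P(L,L/\kappa)$ with $\|x^\star-x_0\|=R$.*

**Proof.** Normalize $L=1$ and $f^\star=0$.

**Excursion bound.** Unconstrained gradient descent has the rate in (a), so it suffices to show that it stays in $\mathcal X$. Let $s\le\infty$ be the first index with $f(x_s)<r_s^2/4$. For $t<s$, inequality (3) gives $2\langle\nabla f(x_t),x_t-x^\star\rangle\ge\|\nabla f(x_t)\|^2$, and so $r_{t+1}\le r_t$. Thus $r_t\le R$ for $t\le s$.

For $t\ge s$ we use the usual Łojasiewicz length argument. Put $D_t=\sqrt{2\kappa f(x_t)}$ and $\theta=1-\eta/2$. Then $D_s\le\sqrt{\kappa/2}\,R$, and $r_t\le D_t$ by (2). By (1) and the PŁ inequality,
$$2D_t(D_t-D_{t+1})\ge D_t^2-D_{t+1}^2\ge2\kappa\theta\eta\|\nabla f(x_t)\|^2\ge2\theta D_t\|x_{t+1}-x_t\|.$$
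Hence $\theta\|x_{t+1}-x_t\|\le D_t-D_{t+1}$. Summing gives $\theta(r_t-R)\le D_s-D_t\le D_s-r_t$, so
$$r_t\le\frac{\theta R+D_s}{1+\theta}\le\frac R2+\frac{\sqrt{\kappa/8}}{1-\eta/4}R.$$
Since $\|x_t-x_0\|\le r_t+R$, this proves (a).

**A hairpin.** For (b), we build a planar function whose gradient flow runs a long way down a straight line and then turns back to reach the minimizer. Let $b,m>0$. For $0\le t<1/m$ put
$$a(t)=1-mt,\qquad q(t)=a(t)+\frac{t^2}{8b^2a(t)}.$$
The function $q$ is positive and convex, tends to infinity as $t\uparrow1/m$, and satisfies $q'\ge q'(0)=-m$. Define
$$K=\{(t,y):0\le t<1/m,\ y\ge q(t)\},\qquad H(t,y)=\frac{b^2y^2}2-\frac{t^2}4.$$
The set $K$ is closed and convex. Expanding verifies the identity
$$H(t,y)=\frac{b^2}2\Big[(2a(t)-y)^2+4a(t)\big(y-q(t)\big)\Big].$$
So $H\ge0$ on $K$, with equality only if $y=q(t)=2a(t)$. The unique solution is
$$t^\star=\frac{\sqrt8\,b}{1+\sqrt8\,bm},\qquad y^\star=\frac2{1+\sqrt8\,bm}.$$

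We check the hypothesis of Lemma 10 with $\beta=b^2m^2/(1+m^2)$. If $y>q(t)$, take $u=(0,-1)$. Then $-\langle\nabla H,u\rangle=b^2y\ge\sqrt{2b^2H}$.

On the curve $y=q(t)$ we have $\sqrt{2H}=b|2a-q|$ and $(2a-q)'=-(2m+q')$. Take $u$ tangent to the curve, in the direction in which $H$ decreases. At the endpoint $t=0$ this is the direction of increasing $t$, because $2a-q=1$ and $(2a-q)'=-m$ there. So $u$ always belongs to the tangent cone. Since $2m+q'\ge\max\{m,|q'|\}$,
$$-\langle\nabla H,u\rangle=b\sqrt{2H}\,\frac{2m+q'}{\sqrt{1+q'^2}}\ge b\sqrt{2H}\,\frac m{\sqrt{1+m^2}}=\sqrt{2\beta H}.$$
The envelope $\varphi$ thus lies in $\mathcal P(1,1/\kappa_0)$, with $\kappa_0=1+(1+m^{-2})/b^2$ and minimizer $(t^\star,y^\star)$.

**The straight part.** For $x=(0,y)$, the unconstrained minimizer of $H(z)+\frac12\|z-x\|^2$ is $(0,y/(1+b^2))$. It lies in $K$ when $y\ge1+b^2$. For all such $y$,
$$\partial_t\varphi(0,y)=0,\qquad\varphi(0,y)=\frac{b^2y^2}{2(1+b^2)}\ge\frac{b^2}2\ge\frac{(t^\star)^2}{16}.\tag{7}$$

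Take $m=b^{-1/3}$, so that $\kappa_0=1+b^{-2}+b^{-4/3}$. For large $\kappa$, choose $b$ with $\kappa_0=\kappa-1$. Then $1/b=\sqrt\kappa-O(\kappa^{1/6})$ and
$$\frac{y^\star-1-b^2}{t^\star}=\frac{2-(1+b^2)(1+\sqrt8\,b^{2/3})}{\sqrt8\,b}\ge\sqrt{\kappa/8}-C\kappa^{1/6}$$
for an absolute constant $C$.

**Final step.** By rescaling, assume $R=t^\star$. The hypothesis on $\rho$ then ensures that (7) holds whenever $|y-y^\star|\le\rho$. Move the origin to $(0,y^\star)$ and take it as $x_0$.

Apply Lemma 7 with $k=1$ and $J=[-\rho,\rho]$, choosing $\epsilon<1/16$ with $\kappa_0(1+\epsilon)/(1-\epsilon)\le\kappa$. The $d$-dimensional ball of radius $\rho$ is contained in $B(0,\rho)\times J$, and $\varphi_J\ge R^2/16$. The functions $f_v/(1+\epsilon)$ prove (b). ∎

**Remark 13.** For small $b$, the point $(0,y^\star)$ above is a trap of height $1/(4(1+b^2))$. Hence $E(\kappa)\to1/4$ as $\kappa\to\infty$. This limit is the bound that (3) gives from smoothness alone.

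**Remark 14.** Uniqueness cannot be dropped from Corollary 11. Keep $H$ as above and take $K=\{(t,y):0\le t\le\sqrt2\,by\}$. Lemma 10 applies with $u=(0,-1)$ and $\beta=b^2$, so $\kappa_0=1+b^{-2}$ can be any number above one. The minimizers form a ray containing $(\sqrt2\,b,1)$. At $(0,1)$ we have $\partial_t\varphi=0$ and $\varphi=\frac14(1-1/\kappa_0)(\sqrt2\,b)^2$. Lemma 7 then shows that, for every $\kappa>1$, any fixed error below $(L-\mu)R^2/4$ needs $e^{\Omega(d)}$ feasible queries. Here $R$ is the distance from $x_0$ to a feasible global minimizer.

## 7 Conclusions

We determined what the PŁ inequality provides to methods that must remain feasible when the unique minimizer satisfies the constraint. The attainable error is governed by the height of the worst trap. Projected gradient descent attains it, and no subexponential feasible method improves on it, apart from possible gaps at countably many condition numbers. Traps first appear at a universal condition number between $4.23$ and $5.73$. Below that value, projected SGD keeps the unconstrained high probability rate. On balls, exponential hardness persists up to radius $(1+o(1))\sqrt{\kappa/8}\,R$. We have not determined the exact value of $\kappa_\star$, or whether $E$ has any jump other than the one at $\kappa_\star$.
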